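\documentclass[onecolumn,draftcls]{IEEEtran}

\usepackage{amsmath,amssymb,bm}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\0}{\mathbf{0}}
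\newcommand{\thet}{\bm{\theta}}
\newcommand{\zet}{\bm{\zeta}}
\newcommand{\eps}{\bm{\varepsilon}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\Ph}{\bm{\Phi}}
\newcommand{\Th}{\bm{\Theta}}
\newcommand{\bXi}{\bm{\Xi}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\Nabla}{\bm{\nabla}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tp}{^{\top}}
\newcommand{\Tr}[1]{\operatorname{Tr}\left\{#1\right\}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The number of records needed for unbiased estimation of a stationary Gaussian vector autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stationary Gaussian vector autoregression is a banded graphical model whose cliques share their parameters. One long record therefore suffices for consistent estimation. We ask how many independent records are needed for exactly unbiased estimation of the concentration matrix, or of the autoregressive coefficients. The process has zero mean, $d$ channels, a known order $L$ and an unknown innovation covariance. We show that the answer is $d-1$ when $L=1$ and $d\geq2$, and is $d$ in all other cases. Below this threshold there is no unbiased estimator, however long the records are, even if infinite variance is allowed. In particular, there is none from a single record when $d\geq3$, or when $d=2$ and $L\geq2$. At the threshold, sufficiently long records admit unbiased estimators which have finite variance and attain the Cram\'er--Rao bound as the length grows. The proof of nonexistence continues the likelihood to complex parameters near a unit root.
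\end{abstract}

\section{Introduction}

Autoregressions are the standard model for multichannel stationary signals, from radar returns to economic time series \cite{lutkepohl}. Least squares and the other common estimators of their parameters are biased in finite samples. This matters most when estimates from many short experiments are averaged, because averaging leaves the bias unchanged.

The bias has been studied since the work of Hurwicz \cite{hurwicz}. Its leading term is known for scalar \cite{marriott} and vector \cite{tjostheim,nicholls} models. It can be reduced by the bootstrap \cite{kilian}, by numerical optimization and simulation \cite{muller,sorbye}, and by training neural networks \cite{diskin,montero}. All of these corrections are approximate. Exact results are available after a change of the problem: the scalar first order model has median-unbiased estimators \cite{andrews,zielinski}, and unbiased estimators based on a random stopping time \cite{borisov}. These works leave open whether the bias of a vector autoregression can be removed when the sample size is fixed. Impossibility results for nondifferentiable parameters \cite{hirano} do not apply, as the model is smooth and its Fisher information is nonsingular.

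Graphical models offer a different starting point. An autoregression of order $L$ with $d$ channels has a block banded concentration matrix, and its graph is decomposable with cliques of size $d(L+1)$ \cite{lauritzen}. Wiesel, Eldar and Hero \cite{wiesel} found the minimum variance unbiased estimator of the concentration matrix in decomposable models, and listed the stationary autoregression as a special case of banding. Their estimator is unbiased once there are $n\geq d(L+1)+2$ independent records. Similarly, a regression across records at one time instant is unbiased for the coefficients once $n\geq dL+1$. Neither method uses stationarity. Since a stationary record contains many copies of the same clique, one might expect length to substitute for replication.

In this paper, we determine exactly how far this substitution goes. For zero mean stationary Gaussian models with an unknown innovation covariance, the number of records needed for unbiased estimation is
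\begin{equation}\label{nstar}
 n_*=\begin{cases} d-1, & L=1 \text{ and } d\geq2,\\ d, & \text{otherwise}.\end{cases}
\end{equation}
The same number applies to the concentration matrix and to the coefficients. Thus, length compensates for a high order but not for a large number of channels. Our main contribution is the lower bound, which holds for every length and every estimator with a finite mean. It shows that no correction can make the estimate of a vector autoregression from one record unbiased when $d\geq3$, or when $d=2$ and $L\geq2$. We also prove that $n_*$ sufficiently long records admit unbiased estimators which are asymptotically efficient. This is an existence result, and we do not compute the length that it requires.

Our positive results use Besag's coding idea \cite{besag}, the integration by parts behind Stein's identity \cite{hudson,wiesel}, and the division theorem for distributions \cite{hormander}. The lower bound uses the formal series of Laplace's method, applied to a complex family of nearly constant processes.

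The rest of the paper has four sections. Section \ref{sec_model} defines the model and states the threshold theorem. Section \ref{sec_exist} treats estimation at the threshold, and Section \ref{sec_none} proves nonexistence below it. Section \ref{sec_conc} lists some open problems. Three technical proofs are given in the appendices.

We write matrices and vectors in boldface. The transpose, without conjugation, is $(\cdot)\tp$, the pseudoinverse is $(\cdot)^+$, the adjugate is $\adj(\cdot)$, and $\|\cdot\|$ is the Frobenius norm. Positive definiteness is denoted by $\succ\0$. As in \cite{lauritzen,wiesel}, $[\cdot]^0$ pads a block with zeros, and $\Nabla$ is the gradient with respect to a symmetric matrix $\bS$, so that $\Nabla\Tr{\bP\bS}=\bP$ for symmetric $\bP$. The letters $c$ and $C$ denote positive constants which may change from line to line.

\section{Unbiased estimation in stationary banded models}\label{sec_model}
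We first recall the structure of the concentration matrix of an autoregression. We then define the problem and state its solution.

\subsection{Stationary vector autoregressions}
Let $\bx_t\in\mathbb{R}^d$ be a zero mean stationary Gaussian process with
\begin{equation}\label{var}
 \bx_t=\sum_{k=1}^L\bA_k\bx_{t-k}+\eps_t,\qquad \eps_t\sim\mathcal{N}(\0,\Sig),
\end{equation}
where $\eps_t$ is independent of the past. The parameter $\thet=(\bA_1,\dots,\bA_L,\Sig)$ ranges over all stable coefficients and all $\Sig\succ\0$. We put $\Om=\Sig^{-1}$. A process in this model is determined by the covariance of $L+1$ consecutive observations, and its time reversal belongs to the same model.

A \emph{record} is a segment $\bx_0,\dots,\bx_{T-1}$ with $T\geq L+1$. Let $\bC_m$ denote the block Toeplitz covariance of $m$ consecutive observations. The concentration matrix of a record is \cite{lauritzen}
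\begin{equation}\label{Kclique}
 \bK=\sum_{\text{cliques}}\left[\bC_{L+1}^{-1}\right]^0-\sum_{\text{separators}}\left[\bC_L^{-1}\right]^0,
\end{equation}
where the cliques are the runs of $L+1$ consecutive times and the separators are the overlaps of successive cliques. Away from its corners, $\bK$ is block Toeplitz. Specifically, with $\bA_0=-\bI$, define
\begin{equation}
 \bK_k=\sum_{j=0}^{L-k}\bA_j\tp\Om\bA_{j+k},\qquad \bK_{-k}=\bK_k\tp,\qquad 0\leq k\leq L,
\end{equation}
and $\bK_k=\0$ for $|k|>L$. The density $p$ of a record satisfies
\begin{equation}\label{interior}
 \frac{\partial\log p}{\partial\bx_t}=-\sum_{|k|\leq L}\bK_k\bx_{t-k},\qquad L\leq t\leq T-1-L.
\end{equation}
We call the $\bK_k$ the \emph{interior blocks}.

\subsection{Problem formulation}
We observe $n\geq1$ independent records of length $T$. The observations at time $t$ form a $d\times n$ matrix $\bX_t$, and $\bX$ denotes all the data. A statistic $g$ is \emph{unbiased} for $f(\thet)$ if
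\begin{equation}
 E\{|g|\}<\infty\quad\text{and}\quad E\{g\}=f(\thet)\qquad\text{for every }\thet.
\end{equation}
Matrices are estimated entry by entry. Randomized estimators add nothing, since the randomization can be averaged out.

\begin{theorem}\label{thm_main}
Consider the model (\ref{var}), and let $n_*$ be given by (\ref{nstar}).
\begin{enumerate}
\item[(a)] If $n<n_*$, then for every $T\geq L+1$, neither $\bK$ nor $\bA_1+\dots+\bA_L$ has an unbiased estimator.
\item[(b)] There is a $T_0=T_0(d,L)$ such that, if $n\geq n_*$ and $T\geq T_0$, then $\bK$ and $\bA_1,\dots,\bA_L$ have unbiased estimators with finite variance for every $\thet$.
\item[(c)] The estimators in (b) can be chosen so that, for fixed $n$ and every fixed $\thet$, each entry attains the Cram\'er--Rao bound asymptotically as $T\to\infty$.
\end{enumerate}
\end{theorem}

Part (a) is proved in Section \ref{sec_none}. Parts (b) and (c) follow from Theorems \ref{thm_d}--\ref{thm_eff} below.

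Part (a) also limits approximate corrections, by the argument of Doss and Sethuraman \cite{doss}. Fix $n<n_*$ and $T$, and suppose that a sequence of estimators has a bounded mean-squared error at each $\thet$. A diagonal subsequence converges weakly, to one common limit, in the $L^2$ spaces of white noise with variances $1,2,\dots$. Every density in the model is bounded by a multiple of one of these densities. If the bias tended to zero at every $\thet$, the limit would be unbiased. Hence any scheme that drives the bias to zero everywhere has an unbounded error somewhere.

If the records have a common unknown mean, then (a) remains true. Orthonormal contrasts produce $n-1$ independent zero mean records, so $n_*+1$ long records suffice in that case.

\section{Estimation at the threshold}\label{sec_exist}
We begin with two lemmas which hold for every $n$. The first shows that the interior blocks are easy to estimate, so the difficulty lies in the corners of $\bK$. The second allows us to use distributions in place of statistics.

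\subsection{Wishart matrices from a single record}
Let $\bM_m=[\bK_{s-t}]_{s,t=1}^m$.

\begin{lemma}\label{lem_wishart}
Fix $m$, $\nu\geq md$ and a time $t_0$. There is a statistic $\bW$, computed from finitely many observations of one record after time $t_0$, which is Wishart with $\nu$ degrees of freedom and scale matrix $\bM_m^{-1}$. It is independent of the observations of all the records up to time $t_0$.
\end{lemma}
\begin{IEEEproof}
Take $\nu+2Ld$ disjoint segments of length $m+2L$ after time $t_0$. Each has a core of $m$ observations, flanked by $L$ observations on each side. Condition on everything outside the cores. By (\ref{interior}), the cores are independent Gaussian vectors with concentration $\bM_m$, and the mean of each is the same linear function of its $2Ld$ flanking values. This is a multivariate linear regression whose design has full rank with probability one. Let $\bW$ be its residual sum of squares and products. The conditional law of $\bW$ is the stated Wishart law, which does not depend on the conditioning variables.
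\end{IEEEproof}

For $m\geq L+1$ and $\nu\geq md+4$, the matrix $(\nu-md-1)\bW^{-1}$ is unbiased for $\bM_m$ and has finite variance \cite{muirhead}. Successive applications of the lemma give independent copies, which can be multiplied. Therefore, \emph{every polynomial in the interior blocks has an unbiased estimator with finite variance that is independent of all observations up to any given time}.

\subsection{Generalized estimators}
A \emph{generalized estimator} is a tempered distribution $G$ on the space of $n$ records of some finite length. Its mean is its value $\langle G,p\rangle$ on the density of the data.

\begin{lemma}\label{lem_smooth}
If a real function $f(\thet)$ is the mean of a generalized estimator based on $n$ records, then it has an unbiased estimator with finite variance based on $n$ longer records.
\end{lemma}
\begin{IEEEproof}
We may take $G$ to be real. Then $G=\partial^\alpha g_0$ for a continuous function $g_0$ of polynomial growth \cite[Theorem V.10]{reed}. Extend the records by $L$ observations on each side, and let $p$ be the density of the extended data. Then
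\begin{equation}
 f(\thet)=(-1)^{|\alpha|}E\left\{g_0\,\frac{\partial^\alpha p}{p}\right\}.
\end{equation}
All the derivatives are taken at times covered by (\ref{interior}), so $\partial^\alpha p/p$ is a polynomial in the data and the interior blocks. Hence $f=\sum_iF_i\,E\{g_i\}$, where the sum is finite, the $F_i$ are polynomials in the interior blocks, and the $g_i$ are statistics of polynomial growth. Let $\hat F_i$ be unbiased estimators with finite variance that are independent of the $g_i$. The statistic $\sum_i\hat F_ig_i$ is the required estimator.
\end{IEEEproof}

\subsection{Models of any order}

\begin{theorem}\label{thm_d}
If $n=d$ and $T$ is sufficiently large, then $\bK$ and $\bA_1,\dots,\bA_L$ have unbiased estimators with finite variance.
\end{theorem}
\begin{IEEEproof}
The Fourier transform of the density of $d$ records of length $L+1$ is
\begin{equation}
 \hat p(\bXi)=\exp\left(-\tfrac12\Tr{\bXi\tp\bC_{L+1}\bXi}\right),\qquad \bXi\in\mathbb{R}^{d(L+1)\times d}.
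\end{equation}
Let $\mathcal{E}$ be the space of functions $\thet\mapsto\langle H,\hat p\rangle$ with $H$ tempered. Each is the mean of a generalized estimator. By (\ref{Kclique}) and the Yule--Walker equations, our targets are sums of polynomials in $\bC_{L+1}$ divided by $\det\bC_L$ or $\det\bC_{L+1}$. In view of Lemma \ref{lem_smooth}, it suffices to show that $\mathcal{E}$ contains these two reciprocal determinants and is closed under multiplication by the entries of $\bC_{L+1}$.

For $m\in\{L,L+1\}$ we have
\begin{equation}
 \frac{1}{\det\bC_m}=(2\pi)^{-md}\iint\exp\left(-\tfrac12\bm{\xi}_1\tp\bC_m\bm{\xi}_1-\tfrac12\bm{\xi}_2\tp\bC_m\bm{\xi}_2\right)d\bm{\xi}_1d\bm{\xi}_2 .
\end{equation}
If $d\geq2$, this is the integral of $\hat p$ over a coordinate subspace, so it belongs to $\mathcal{E}$. If $d=1$, the Fej\'er--Riesz theorem gives a vector $\bm{\xi}$, depending measurably on $(\bm{\xi}_1,\bm{\xi}_2)$, whose autocorrelation sequence is the sum of those of $\bm{\xi}_1$ and $\bm{\xi}_2$. The integrand is then $\exp(-\bm{\xi}\tp\bC_m\bm{\xi}/2)$. The image of Lebesgue measure is tempered because $\|\bm{\xi}\|^2=\|\bm{\xi}_1\|^2+\|\bm{\xi}_2\|^2$.

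Next, let $\bm{\gamma}$ list the free entries of the symmetric block Toeplitz matrix $\bC_{L+1}$. Write $\operatorname{vec}(\bC_{L+1}\bXi)=\bB(\bXi)\bm{\gamma}$, where $\bB$ is linear in $\bXi$. At $\bXi=(\bI,\0,\dots,\0)\tp$, the product $\bC_{L+1}\bXi$ is the first block column of $\bC_{L+1}$, which determines $\bm{\gamma}$. Thus $\Delta=\det(\bB\tp\bB)$ is a nonzero polynomial, and
\begin{equation}\label{cramer}
 \Delta\,\bm{\gamma}\,\hat p=-\adj(\bB\tp\bB)\,\bB\tp\operatorname{vec}\frac{\partial\hat p}{\partial\bXi}.
\end{equation}
Every tempered distribution $H$ can be written as $\Delta H'$ with $H'$ tempered \cite{hormander}. Then $\gamma_i\langle H,\hat p\rangle=\langle H',\Delta\gamma_i\hat p\rangle$. By (\ref{cramer}), this equals $\langle H',\mathcal{D}\hat p\rangle$ for a differential operator $\mathcal{D}$ with polynomial coefficients which does not involve $\thet$. Moving $\mathcal{D}$ onto $H'$ shows that the product belongs to $\mathcal{E}$.
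\end{IEEEproof}

\subsection{First order models}
When $L=1$, one record can be saved. The observations at a given time then miss a single direction, and we recover it from a trace identity.

\begin{theorem}\label{thm_d1}
If $L=1$, $n=d-1\geq1$ and $T$ is sufficiently large, then $\bK$ and $\bA=\bA_1$ have unbiased estimators with finite variance.
\end{theorem}
\begin{IEEEproof}
Here $\bK_0=\Om+\bA\tp\Om\bA$ and $\bK_1=-\Om\bA$. Let $\cF$ denote the observations at times $0$ and $1$. Let $\bV$ be the $d\times n$ matrix obtained by orthonormalizing the columns of $\bX_1$, and put $\bPi=\bV\bV\tp=\bX_1\bX_1^+$. We first find a statistic $\hat\Om$ with $E\{\hat\Om|\cF\}=\Om$.

Call a quantity \emph{accessible} if it is a finite sum $\sum_iF_i\,E\{g_i|\cF\}$, where the $F_i$ are polynomials in $\bK_0,\bK_1$ and the $g_i$ are statistics of a finite data segment $\bX$ with
\begin{equation}\label{gbound}
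 |g_i|\leq C\left(1+\|\bX_1^+\|\right)\left(1+\|\bX\|\right)^2.
\end{equation}
Multiplication by a polynomial in $\bK_0,\bK_1,\bV$ preserves accessibility. Since $\Om=\bK_0+\bK_1\tp\bA$, the matrix
\begin{equation}
 \Om\bPi=\left(\bK_0\bX_1+\bK_1\tp E\{\bX_2|\cF\}\right)\bX_1^+
\end{equation}
is accessible. So is $\Om_0=\Om\bPi+\bPi\Om-\bPi\Om\bPi$. As $\bI-\bPi$ has rank one,
\begin{equation}\label{omega}
 \Om=\Om_0+\omega(\bI-\bPi)
\end{equation}
for a scalar $\omega$. The traces of the powers of $\bA$ are accessible too. Indeed, in any one record,
\begin{equation}
 \Tr{\bA^k}=E\left\{\left.\bx_1\tp\bK_1\tp\bx_{k+2}-\bx_2\tp\bK_1\bx_{k+1}\right|\cF\right\},\qquad k\geq1,
\end{equation}
because the two terms $\mp\bx_1\tp\bA\tp\Om\bA^{k+1}\bx_1$ cancel.

Let $\bK(z)=\bK_1\tp z^{-1}+\bK_0+\bK_1z=(\bI-z^{-1}\bA\tp)(\Om+z\bK_1)$. For large $|z|$, this factorization gives
\begin{equation}\label{traceid}
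 \Tr{\Om\adj\bK(z)}=\det\bK(z)\sum_{k\geq0}\Tr{\bA^k}z^{-k}-z\Tr{\bK_1\adj\bK(z)}.
\end{equation}
Every Laurent coefficient of the right side is accessible. By (\ref{omega}), the left side is
\begin{equation}
 \Tr{\Om_0\adj\bK(z)}+\omega\det\left(\bV\tp\bK(z)\bV\right).
\end{equation}
Hence $\omega\delta_j$ is accessible for every Laurent coefficient $\delta_j$ of $\det(\bV\tp\bK(z)\bV)$.

To isolate $\omega$, consider arbitrary complex $n\times n$ matrices $\bG_{-1},\bG_0,\bG_1$. If the determinant of $\bG(z)=\sum_k\bG_kz^k$ vanishes identically, then $\bG(z)$ has a nonzero polynomial null vector of degree at most $2n-2$, formed from minors of $z\bG(z)$. Its coefficients form a null vector of the block tridiagonal matrix $[\bG_{s-t}]_{s,t=1}^{2n}$. By Hilbert's Nullstellensatz, some power $r$ of $\det[\bG_{s-t}]$ is therefore a polynomial combination of the coefficients of $\det\bG(z)$, and we may take the combination to be real. Substitute $\bG_k=\bV\tp\bK_k\bV$, and write $\tilde\bV=\bI_{2n}\otimes\bV$ and $\mu=\det(\tilde\bV\tp\bM_{2n}\tilde\bV)>0$. We obtain that $\mu^r\omega$ is accessible. By (\ref{omega}), each entry of $\Om$ has the form
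\begin{equation}\label{Omform}
 \mu^{-r}\sum_iF_i\,E\{g_i|\cF\}.
\end{equation}

Take $\bW$ from Lemma \ref{lem_wishart} with $m=2n$, using observations later than those in the $g_i$. Given the earlier observations, $(\tilde\bV\tp\bW^{-1}\tilde\bV)^{-1}$ is Wishart with scale matrix $(\tilde\bV\tp\bM_{2n}\tilde\bV)^{-1}$ \cite[Theorem 3.2.11]{muirhead}. A known multiple of the $r$th power of its determinant thus has conditional mean $\mu^{-r}$. Estimate the $F_i$ from still later observations. Inserting these estimators and the $g_i$ into (\ref{Omform}) defines $\hat\Om$. Now put
\begin{equation}
 \hat\bA\tp=-\left[\hat\bK_1\tp\bx_1+\left(\hat\bK_0-\hat\Om\right)\bx_0\right]\bx_1\tp,
\end{equation}
where $\bx_0,\bx_1$ come from the first record and $\hat\bK_0,\hat\bK_1$ are unbiased and independent of $\cF$.

The smallest singular value of the $d\times(d-1)$ Gaussian matrix $\bX_1$ is below $\epsilon$ with probability $O(\epsilon^2)$, so $E\{\|\bX_1^+\|^{3/2}\}<\infty$. By (\ref{gbound}) and H\"older's inequality, $\hat\Om$ and $\hat\bA$ are integrable. Therefore $E\{\hat\Om|\cF\}=\Om$, and
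\begin{equation}
 E\{\hat\bA\tp\}=\bA\tp\Om\,E\left\{(\bx_1-\bA\bx_0)\bx_1\tp\right\}=\bA\tp .
\end{equation}
Under white noise of variance $\tau^2\geq1$, the same bounds and scaling show that the absolute means of these statistics grow at most polynomially in $\tau$. So do their absolute integrals over the ball of radius $\tau$. They are thus tempered distributions, and Lemma \ref{lem_smooth} provides estimators with finite variance.

Finally, only two nonzero blocks of $\bK$ are not interior blocks. The last diagonal block is $\Om$, and the first is the corresponding matrix of the reversed process. It is estimated by reversing the records.
\end{IEEEproof}

\subsection{Asymptotic efficiency}
The estimators above use a fixed number of observations. Averaging over shifts and conditioning on a sufficient statistic makes them efficient. Let $\mathcal{I}(\thet)$ be the limiting Fisher information per observation, which is nonsingular \cite{lutkepohl}.

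\begin{theorem}\label{thm_eff}
Suppose that $f(\thet)$ has an unbiased estimator with finite variance based on $n$ records of length $T_0$. Then there are unbiased estimators $\hat f_T$ with finite variance, for all $T\geq T_0$, such that at every $\thet$
\begin{equation}\label{crb}
 \lim_{T\to\infty}nT\operatorname{Var}\{\hat f_T\}=\frac{\partial f}{\partial\thet\tp}\,\mathcal{I}^{-1}(\thet)\,\frac{\partial f}{\partial\thet}.
\end{equation}
\end{theorem}

The proof is given in Appendix \ref{app_eff}. By (\ref{Kclique}), the entries of $\bK$ come from a finite list of functions of $\thet$ that does not depend on $T$, so the theorem applies to them as well as to the coefficients.

\section{Nonexistence below the threshold}\label{sec_none}
We now prove Theorem \ref{thm_main}(a). An estimator may ignore records, and the model of order $2$ is contained in the models of higher order. It therefore suffices to treat two cases:
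\begin{equation}
 \text{Case 1: } L=1,\ n=d-2\geq1;\qquad\qquad \text{Case 2: } L=2,\ n=d-1\geq1.
\end{equation}
The length $T\geq L+1$ is fixed throughout. Let $\be$ be the $(n+1)$th unit vector of $\mathbb{R}^d$.

As motivation, consider $n$ independent vectors with concentration $\bI+s\bw\bw\tp$, where the direction of $\bw$ is drawn from an $n$ dimensional family. The data can be orthogonal to some member of the family by chance, so they say little about a large value of $s$. Yet an unbiased estimator must follow $s$ linearly. In an autoregression the later observations will reveal $s$, unless the transition law does not depend on it. We find complex directions $\bw$ with this property.

\subsection{A family of nearly constant processes}
Let $\sigma>0$ be small, and put $\bu_t=(\bx_t-\bx_{t-1})/\sigma$. The parameters of the family are a symmetric matrix $\bP$, an antisymmetric matrix $\bQ$, and diagonal matrices $\bD$ and $\Ph$. In Case 1 we fix $\Ph=\0$. Define
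\begin{equation}\label{Theta}
 \Th=(\bI-\Ph)\bQ-\tfrac12(\bI+\Ph)\bD,\qquad \bN=\bD-\Ph\bD\Ph-\sigma^2\Th\bP\Th\tp,
\end{equation}
and consider the recursion
\begin{equation}\label{recursion}
 \bu_{t+1}=\Ph\bu_t+\sigma\Th\bP\by_t+\bm{\eta}_t,\qquad\bm{\eta}_t\sim\mathcal{N}(\0,\bN),\qquad t\geq L-1,
\end{equation}
with $\bm{\eta}_t$ independent of the past. The vector $\by_t$ and the initial law are as follows.
\begin{itemize}
\item In Case 1, $\by_t=\bx_t$ and $\by_0\sim\mathcal{N}(\0,\bP^{-1})$.
\item In Case 2, $\by_t=\frac12(\bx_{t-1}+\bx_t)+\sigma\bQ\bD^{-1}\bu_t$. The vectors $\by_1\sim\mathcal{N}(\0,\bP^{-1})$ and $\bu_1\sim\mathcal{N}(\0,\bD)$ are independent.
\end{itemize}

For real $(\bP,\bQ,\bD,\Ph)$ near $(\bI,\0,\bI,\0)$, this is a stationary process of the form (\ref{var}). Indeed, in both cases
\begin{equation}\label{moments}
 E\{\bu_1\bu_1\tp\}=\bD,\qquad E\{\bu_1\bx_0\tp\}=\sigma\left(\bQ-\tfrac12\bD\right),
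\end{equation}
so $\bx_1=\bx_0+\sigma\bu_1$ has the same covariance as $\bx_0$. In Case 2 we also have $E\{\bu_2\bu_2\tp\}=\bD$ and
\begin{equation}
 E\{\bu_2\bx_1\tp\}=\sigma\Ph\left(\bQ+\tfrac12\bD\right)+\sigma\Th=\sigma\left(\bQ-\tfrac12\bD\right),
\end{equation}
so $(\bx_1,\bu_2)$ has the same law as $(\bx_0,\bu_1)$.

Time reversal replaces $\bQ$ by $-\bQ$ and preserves the other parameters. To see this, note that the process is determined by (\ref{moments}), the covariance of $\bx_0$ and, in Case 2, the matrix $E\{\bu_2\bu_1\tp\}=\Ph\bD$. Reversal changes the second moment in (\ref{moments}) to $-E\{\bu_1\bx_1\tp\}=\sigma(-\bQ-\bD/2)$, and transposes the diagonal matrix $\Ph\bD$. The covariance of $\bx_0$ is $\bP^{-1}$ in Case 1 and $\bP^{-1}+\sigma^2(\bQ\bD^{-1}\bQ\tp+\bD/4)$ in Case 2, and both are even in $\bQ$.

We use the coordinates $\bY=\bX_0$ and $\bu$, where $\bu$ collects $\bu_1,\dots,\bu_{T-1}$ from all the records. The density is proportional to $e^{-q/2}$, where
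\begin{equation}\label{q}
 q=\sum_{\text{records}}\left[\by_{L-1}\tp\bP\by_{L-1}+(L-1)\bu_1\tp\bD^{-1}\bu_1+\sum_{t=L-1}^{T-2}\bm{\eta}_t\tp\bN^{-1}\bm{\eta}_t\right].
\end{equation}
Here $\by_t$ and $\bm{\eta}_t$ are regarded as functions of $\bY$, $\bu$, $\sigma$ and the parameters. Apart from its first term, $q$ depends on $\bP$ only through $\Th\bP$.

Suppose now, for a contradiction, that one of the two targets has an unbiased estimator. We claim that there is a statistic $g$ with mean
\begin{equation}\label{target}
 f=\kappa\,\be\tp\bP\be+\kappa'\sigma^2\,\be\tp\bP\Th\tp\bN^{-1}\Th\bP\be,
\end{equation}
with $\kappa$ and $\kappa'$ as follows.
\begin{itemize}
\item If $\bK$ has an unbiased estimator, evaluate its quadratic form at the constant record $\bx_t=\be$. By (\ref{q}), this gives (\ref{target}) with $\kappa=1$ and $\kappa'=T-L$.
\item By (\ref{recursion}), $\bA_1+\dots+\bA_L=\bI+\sigma^2\Th\bP$. If this matrix has an unbiased estimator, add its values on the data and on the reversed data. The sum $\hat\bB$ has mean $2\bI-\sigma^2(\bI+\Ph)\bD\bP$. Then $g=\sigma^{-2}(2-\be\tp\hat\bB\be)$ gives (\ref{target}) with $\kappa=\be\tp(\bI+\Ph)\bD\be$ and $\kappa'=0$.
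\end{itemize}
Equivalently, for the real parameters above,
\begin{equation}\label{identity}
 \int g\,e^{-q/2}\,d\bY d\bu=f\int e^{-q/2}\,d\bY d\bu.
\end{equation}
The original estimator does not depend on $\sigma$, and it is integrable under white noise of every variance. Changing variables back to $\bX$ therefore shows that, for every $c>0$,
\begin{equation}\label{growth}
 \int|g|\,e^{-c(\|\bY\|^2+\|\bu\|^2)}\,d\bY d\bu\leq C\sigma^{-M},\qquad 0<\sigma\leq1,\qquad M=nd(T-1)+2.
\end{equation}
We will use no other property of $g$.

\subsection{Complex parameters}
Call a pair of complex diagonal matrices $(\bD,\Ph)$ \emph{reachable} if it is joined to $(\bI,\0)$ by a path along which the real part of $[\bD\Ph^{|s-t|}]_{s,t=1}^{T-1}$ is positive definite. The next lemma, proved in Appendix \ref{app_scalar}, says that a reachable scalar process can have a negative long run variance.

\begin{lemma}\label{lem_scalar}
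For every $T\geq3$ there is a reachable scalar pair $(\delta,\phi)$ with $\delta(1+\phi)/(1-\phi)=-1$.
\end{lemma}

Let $\zet$ range over a small closed polydisc $\cZ\subset\mathbb{C}^n$ centered at $\zet_0=(1,0,\dots,0)\tp$. We choose
\begin{align}
 \text{Case 1:}&\quad \bw=\left(\zet\tp,\,1,\,i\sqrt{1+\zet\tp\zet}\right)\tp,\quad \bD=\bI,\quad\Ph=\0;\\
 \text{Case 2:}&\quad \bw=\left(\zet\tp,\,1\right)\tp,\quad \bD=\diag\left(1,\dots,1,\delta\,\zet\tp\zet\right),\quad\Ph=\diag(0,\dots,0,\phi).
\end{align}
These pairs are reachable if $\cZ$ is small. The matrix $\bH=(\bI-\Ph)^{-1}(\bI+\Ph)\bD$ equals $\bI$ in Case 1 and $\diag(1,\dots,1,-\zet\tp\zet)$ in Case 2. In both cases $\bw\tp\bH\bw=0$, $\be\tp\bw=1$ and $\kappa\neq0$. Set
\begin{equation}
 \bQ=\tfrac12\left(\bH\bw\be\tp-\be\bw\tp\bH\right).
\end{equation}
Since $\Th=(\bI-\Ph)(\bQ-\bH/2)$, we obtain
\begin{equation}\label{null}
 \Th(\zet)\bw(\zet)=\0.
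\end{equation}
Thus, adding a multiple of $\bw\bw\tp$ to $\bP$ does not change the transitions. From now on $\bP=\bI+i\bJ$, where $\bJ$ is an arbitrary real symmetric matrix. In particular, $\|\bP\|\geq1$.

At $\sigma=0$ we have $q=\Tr{\bY\tp\bP\bY}+q_0(\bu)$, where $q_0$ has the matrix $[\bD\Ph^{|s-t|}]^{-1}$ in each record. A complex symmetric matrix with positive definite real part is invertible, and its inverse has the same property. Hence, for reachable pairs, $\bD$ and $\bD-\Ph\bD\Ph$ are invertible and $q_0$ has positive definite real part. For complex $\sigma$ with $|\sigma|\|\bP\|$ small, (\ref{q}) is holomorphic in $\sigma$, and its coefficients differ from their values at $\sigma=0$ by at most $C|\sigma|\|\bP\|$. There are therefore $c_0,c>0$ such that
\begin{equation}\label{envelope}
 \left|e^{-q/2}\right|\leq\varphi:=e^{-c(\|\bY\|^2+\|\bu\|^2)}\qquad\text{whenever }|\sigma|\|\bP\|\leq2c_0 .
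\end{equation}
The constants are uniform over $\zet\in\cZ$. They are also uniform along a fixed path of triples $(\bQ,\bD,\Ph)$, with reachable $(\bD,\Ph)$, from $(\0,\bI,\0)$ to the triple at $\zet_0$.

Fix a small $\sigma>0$. Both sides of (\ref{identity}) are holomorphic in $(\bP,\bQ,\bD,\Ph)$ on the open set where $\bD$ and $\bN$ are invertible and $q$ has positive definite real part. They agree for real parameters near $(\bI,\0,\bI,\0)$, and hence on the connected component of that point. Following the above path with $\bP=\bI$, and then varying $\zet$ and $\bJ$, we conclude that \emph{(\ref{identity}) holds for all $\zet\in\cZ$ and all $\bP=\bI+i\bJ$ with $\sigma\|\bP\|\leq c_0$}.

\subsection{A separating functional}
The key step is a linear combination of these parameter values that cancels the likelihood to any given order in $\sigma$, but does not cancel the target. Below, a function of $\zet$ is called holomorphic if it is holomorphic near $\cZ$, and $\oint$ denotes integration over the distinguished boundary (the torus) of $\cZ$.

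\begin{lemma}\label{lem_functional}
Let $\bw(\zet)\in\mathbb{C}^d$ and $\Th(\zet)\in\mathbb{C}^{d\times d}$ be holomorphic and satisfy (\ref{null}), and let the first $n+1$ entries of $\bw$ be $(\zet\tp,1)$. Let $M\geq1$, and let $a_0$ be holomorphic with $a_0(\zet_0)\neq0$. Then there is a functional
\begin{equation}\label{functional}
 \cL\{F\}=\int\!\!\oint F(\zet,\bI+i\bJ)\,\lambda(\zet,\bJ)\,d\zet\,d\bJ,
\end{equation}
where $\lambda$ is continuous and decays faster than every power of $\|\bJ\|$, uniformly in $\zet$, with two properties. First,
\begin{equation}\label{kills}
 \cL\left\{a(\zet)\,h(\Th\bP)\,e^{-\frac12\Tr{\bY\tp\bP\bY}}\right\}=0
\end{equation}
for every holomorphic $a$, every polynomial $h$ of degree at most $M$, and every $\bY\in\mathbb{R}^{d\times n}$. Second,
\begin{equation}\label{survives}
 \cL\left\{a_0(\zet)\,\be\tp\bP\be\int e^{-\frac12\Tr{\bY\tp\bP\bY}}d\bY\right\}\neq0 .
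\end{equation}
\end{lemma}

The proof is given in Appendix \ref{app_functional}.

\subsection{Proof of Theorem \ref{thm_main}(a)}
Expand $e^{-q/2}=\sum_{k\geq0}\sigma^kp_k(\zet,\bP,\bY,\bu)$. By (\ref{envelope}) and Cauchy's estimates,
\begin{equation}\label{cauchy}
 |p_k|\leq\left(\frac{\|\bP\|}{2c_0}\right)^k\varphi,\qquad\qquad \left|e^{-q/2}-\sum_{k=0}^{j}\sigma^kp_k\right|\leq2\left(\frac{\sigma\|\bP\|}{2c_0}\right)^{j+1}\varphi .
\end{equation}
The first bound holds for all $\bP=\bI+i\bJ$, and the second when $\sigma\|\bP\|\leq c_0$. Define
\begin{equation}
 F_\sigma=\sum_{k=0}^M\sigma^k\int g\,p_k\,d\bY d\bu,\qquad\qquad F_*=\kappa\,\be\tp\bP\be\int p_0\,d\bY d\bu .
\end{equation}
Apply Lemma \ref{lem_functional} with $M$ from (\ref{growth}) and $a_0=\kappa\int e^{-q_0/2}d\bu$. This function does not vanish, since a convergent Gaussian integral is nonzero. The functional $\cL$ and the function $F_*$ do not depend on $\sigma$, and $\cL\{F_*\}\neq0$ by (\ref{survives}).

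We next show that $\cL\{F_\sigma\}=0$. The first term of (\ref{q}) contributes the factor $e^{-\frac12\Tr{\bY\tp\bP\bY}}$ to $e^{-q/2}$. In Case 2, $\bY$ is translated in this factor by $\sigma$ times a matrix that depends only on $\zet$ and $\bu$. The $k$th Taylor coefficient of the other factor depends on $\bP$ only through a polynomial in $\Th\bP$ of degree at most $k$. Hence, for fixed $\bY$ and $\bu$, $p_k$ is a finite sum of terms
\begin{equation}
 a(\zet)\,h(\Th\bP)\,\partial_{\bY}^{\alpha}e^{-\frac12\Tr{\bY\tp\bP\bY}},\qquad\deg h\leq k,
\end{equation}
with $a$ holomorphic. For each fixed $a$ and $h$, we may differentiate (\ref{kills}) in $\bY$. This gives $\cL\{p_k\}=0$ for $k\leq M$. By (\ref{growth}), (\ref{cauchy}) and Fubini's theorem, $\cL\{F_\sigma\}=0$.

Finally, we claim that for all small $\sigma$, all $\zet\in\cZ$ and all $\bP=\bI+i\bJ$,
\begin{equation}\label{close}
 |F_\sigma-F_*|\leq C\sigma\|\bP\|^{M+1}.
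\end{equation}
Suppose first that $\sigma\|\bP\|\leq c_0$. By (\ref{growth}) and (\ref{cauchy}), $F_\sigma$ differs from the left side of (\ref{identity}) by at most $C\sigma^{-M}(\sigma\|\bP\|)^{M+1}$. By (\ref{target}) and (\ref{cauchy}), $F_*$ differs from the right side by at most $C\sigma\|\bP\|^2$. Suppose instead that $\sigma\|\bP\|>c_0$. Then the first bound in (\ref{cauchy}) gives $|F_\sigma|\leq C\sigma^{-M}(\sigma\|\bP\|)^{M+1}$ and $|F_*|\leq C\|\bP\|\leq C\sigma\|\bP\|^2$. This proves (\ref{close}).

Since $\lambda$ decays rapidly, (\ref{close}) yields $|\cL\{F_*\}|=|\cL\{F_*-F_\sigma\}|\leq C\sigma$. Letting $\sigma\to0$ contradicts $\cL\{F_*\}\neq0$. \hfill$\blacksquare$

\section{Conclusion and future work}\label{sec_conc}
We found the exact number of independent records needed for unbiased estimation of the concentration matrix, or the coefficients, of a zero mean stationary Gaussian vector autoregression with an unknown innovation covariance. It is the number of channels, except in first order multichannel models, where it is one less. With fewer records the bias cannot be removed at any length. With this many sufficiently long records it can be removed at no asymptotic cost in variance.

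Several questions remain. Our estimators rely on nonconstructive steps, and closed forms with a small $T_0$ would be useful. With a common unknown mean, we have located the threshold only to within one record. Below the threshold, it would be valuable to know how fast the variance must grow as the bias is reduced.

\appendices

\section{Construction of the separating functional}\label{app_functional}
Here we prove Lemma \ref{lem_functional}. The construction extracts the coefficient of $s$ from the formal Laplace expansion of $s^{n/2}\int a(\zet)e^{-s\bw\tp\bS\bw/2}d\zet$. We define this coefficient directly, by finite sums.

\emph{Coordinates.} Write $\bw=(\zet\tp,\bw_2\tp)\tp$. Partition a real symmetric $d\times d$ matrix $\bS$ so that $\bS_{11}$ is $n\times n$. For $\bS_{11}\succ\0$, define
\begin{equation}
 \bR=\bS_{22}-\bS_{21}\bS_{11}^{-1}\bS_{12},\qquad\bv=\zet+\bS_{11}^{-1}\bS_{12}\bw_2,\qquad\rho=\bv\tp\bS_{11}\bv,\qquad r=\bw_2\tp\bR\bw_2 .
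\end{equation}
Then $\bw\tp\bS\bw=\rho+r$. If $\bS=\bY\bY\tp$ with $\bY\in\mathbb{R}^{d\times n}$, then $\bR=\0$. Let $\bS_0$ be the matrix with $\bS_{11}=\bI$, $\bS_{12}=(-\zet_0,\0)$ and $\bR=\0$. It is positive semidefinite of rank $n$. The first entry of $\bw_2$ is $1$, so $\bv=\zet-\zet_0$ at $\bS_0$. For $\bS$ near $\bS_0$, the map $\zet\mapsto\bv$ therefore has a unique zero $\zet(\bS)$ near $\zet_0$. It has a local holomorphic inverse there, which depends smoothly on $\bS$.

For a function $a$ holomorphic near $\zet(\bS)$, let $b(\bv)=a(\zet(\bv))\det(\partial\zet/\partial\bv)$. Denote by $(b)_j$ the homogeneous part of degree $j$ of its Taylor series at $\bv=\0$, and put
\begin{equation}
 \Lambda_k[a](\bS)=\int_{\mathbb{R}^n}(b)_{2k}(\bv)\,e^{-\frac12\bv\tp\bS_{11}\bv}\,d\bv,\qquad k\geq0 .
\end{equation}
This is a finite linear combination of derivatives of $a$ at $\zet(\bS)$, with coefficients that are smooth in $\bS$. In particular, $\Lambda_0[a](\bS_0)=(2\pi)^{n/2}a(\zet_0)$.

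\emph{A differentiation rule.} Let a dot denote the derivative in a direction $\dot\bS$ with $\zet$ fixed. If $a$ does not depend on $\bS$, then
\begin{equation}\label{rule}
 \dot\Lambda_k[a]=-\tfrac12\Lambda_{k+1}[\dot\rho\,a].
\end{equation}
Indeed, $b\,d\bv=a\,d\zet$, so the derivative of $b$ at fixed $\bv$ is $-\operatorname{div}_{\bv}(b\dot\bv)$. After an integration by parts, this contributes $-(b\,\bv\tp\bS_{11}\dot\bv)_{2k+2}$ to the integrand. The derivative of the Gaussian factor contributes $-\frac12(b\,\bv\tp\dot\bS_{11}\bv)_{2k+2}$. Their sum is $-\frac12(b\dot\rho)_{2k+2}$, which proves (\ref{rule}). Note also that $\Lambda_0[\dot\rho\,a]=0$, since $\dot\rho$ vanishes at $\bv=\0$.

Define
\begin{equation}
 \Psi_1[a]=\sum_{l=1}^{M+1}\frac{1}{l!}\Lambda_{l-1}\left[\left(-\tfrac r2\right)^la\right],\qquad\qquad
 \Psi_0[a]=\sum_{l=0}^{M}\frac{1}{l!}\Lambda_{l}\left[\left(-\tfrac r2\right)^la\right].
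\end{equation}
Where $\bR=\0$, we have $\Psi_1[a]=0$ and $\Psi_0[a]=\Lambda_0[a]$. Differentiate $\Psi_1[a]$ by the product rule, and use (\ref{rule}) together with $\dot\rho+\dot r=\bw\tp\dot\bS\bw$. The result is
\begin{equation}\label{gradient}
 -2\Nabla\Psi_1[a]=\Psi_0\left[\bw\bw\tp a\right]+\mathcal{R}.
\end{equation}
The remainder $\mathcal{R}$ comes from applying (\ref{rule}) to the term $l=M+1$. It is a homogeneous polynomial of degree $M+1$ in $\bR$ with smooth coefficients. Thus its derivatives of order at most $M$ vanish where $\bR=\0$.

\emph{The functional.} By Cauchy's integral formula, $\Psi_1[a](\bS)=\oint a(\zet)\psi(\zet,\bS)d\zet$ for every holomorphic $a$, with a smooth kernel $\psi$. Let $\chi\geq0$ be smooth, with $\chi(\bS_0)=1$ and with support in a small compact neighborhood of $\bS_0$. By Fourier inversion of $\chi\psi\,e^{\frac12\Tr{\bS}}$, there is a rapidly decaying $\lambda$ such that
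\begin{equation}
 \chi(\bS)\psi(\zet,\bS)=\int e^{-\frac12\Tr{(\bI+i\bJ)\bS}}\lambda(\zet,\bJ)\,d\bJ .
\end{equation}
Define $\cL$ by (\ref{functional}). For every polynomial $F(\zet,\bP)$ in $\bP$ with holomorphic coefficients,
\begin{equation}\label{action}
 \cL\left\{F(\zet,\bP)\,e^{-\frac12\Tr{\bP\bS}}\right\}=\oint F(\zet,-2\Nabla)\left\{\chi(\bS)\psi(\zet,\bS)\right\}d\zet .
\end{equation}

\emph{Proof of (\ref{kills}).} It suffices to take $F=a\,\ell_1\cdots\ell_j$, where $0\leq j\leq M$ and each $\ell_i(\zet,\bP)$ is an entry of $\Th\bP$. Let $\bS=\bY\bY\tp$. Outside the support of $\chi$ there is nothing to prove, and on it $\bR=\0$. Apply Leibniz's rule to the commuting first order operators $\ell_i(\zet,-2\Nabla)$ in (\ref{action}).

The term in which no operator acts on $\psi$ is a finite sum of derivatives of $\chi$ multiplied by quantities $\Psi_1[a']$, with $a'$ holomorphic. It vanishes because $\bR=\0$. In every other term, single out one operator $\ell_i$ that acts on $\psi$, and expand the remaining operators in coordinates. We obtain a finite sum of derivatives of $\chi$ multiplied by derivatives, of order less than $M$, of functions
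\begin{equation}
 \oint a'(\zet)\,\ell_i(\zet,-2\Nabla)\psi\,d\zet=\Psi_0\left[a'\,\ell_i(\zet,\bw\bw\tp)\right]+\mathcal{R}' .
\end{equation}
Here we used (\ref{gradient}), and $\mathcal{R}'$ is a remainder of the same kind as $\mathcal{R}$. By (\ref{null}), $\ell_i(\zet,\bw\bw\tp)=0$ identically. Only derivatives of $\mathcal{R}'$ are left, and they vanish where $\bR=\0$.

\emph{Proof of (\ref{survives}).} Take $F=a_0\,\be\tp\bP\be$ in (\ref{action}), and integrate over $\bY$. Since $\be\tp\bw=1$, (\ref{gradient}) shows that the left side of (\ref{survives}) equals
\begin{equation}
 \int\chi(\bY\bY\tp)\,\Lambda_0[a_0](\bY\bY\tp)\,d\bY .
\end{equation}
Choose the support of $\chi$ so small that $\Lambda_0[a_0]/a_0(\zet_0)$ has positive real part on it. The function $\chi(\bY\bY\tp)$ is positive on a nonempty open set, so the integral is nonzero. \hfill$\blacksquare$

\section{A scalar process with negative long run variance}\label{app_scalar}
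Here we prove Lemma \ref{lem_scalar}. All real pairs with $\delta>0$ and $|\phi|<1$ are reachable. For a small $\epsilon>0$, consider the path
\begin{equation}
 \phi=e^{-z},\qquad\delta=4T+\frac1z,\qquad z=\epsilon e^{i\omega},\qquad0\leq\omega\leq\frac\pi2+3T\epsilon,
\end{equation}
which starts at such a pair. Uniformly along the path,
\begin{equation}
 \operatorname{Re}\left(\delta\phi^{|s-t|}\right)=\left(3T+\frac{\cos\omega}{\epsilon}\right)+\left(T-|s-t|\right)+O(\epsilon).
\end{equation}
The first term is nonnegative and does not depend on $s,t$. The second forms a positive definite matrix, namely the covariance of moving sums of $T$ independent standard variables. Hence the whole path is reachable if $\epsilon$ is small. Moreover,
\begin{equation}
 \delta\,\frac{1+\phi}{1-\phi}=\frac{2}{z^2}\left(1+4Tz+O(\epsilon^2)\right).
\end{equation}
This number is nonzero, and has a continuous argument equal to $-2\omega+4T\epsilon\sin\omega+O(\epsilon^2)$. The argument starts at $0$ and ends at $-\pi-2T\epsilon+O(\epsilon^2)<-\pi$. The number is therefore negative at some point of the path. Rescaling $\delta$ there by a positive factor preserves reachability and makes it equal to $-1$. \hfill$\blacksquare$

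\section{Attaining the Cram\'er--Rao bound}\label{app_eff}
Here we prove Theorem \ref{thm_eff}. We use the following result of Nourdin and Poly \cite{nourdin}. If each coordinate of a sequence of random vectors lies in a Wiener chaos of fixed order, and the sequence converges in law to a nondegenerate Gaussian vector, then it converges in total variation.

By (\ref{interior}), a sufficient statistic has two parts. One is the vector $\bb_T$ of the first $L$ and last $L$ observations of each record. The other consists of the distinct entries of $\sum_t\bX_t\bX_{t-k}\tp$ for $0\leq k\leq L$. Let $g$ be the given estimator. Define $\hat f_T$ as the conditional expectation, given this statistic, of the average of the time shifts of $g$. It is unbiased and has finite variance.

Fix $\thet$. Let $\bz_T$ be the second part of the statistic, centered and divided by $\sqrt T$, and let $\bs_T$ be the score divided by $\sqrt T$. Then $\bs_T=\bG\bz_T+o(1)$ in $L^2$ for a fixed matrix $\bG$. This matrix is square, since both vectors have $Ld^2+d(d+1)/2$ entries. The covariance of $\bs_T$ tends to $n\mathcal{I}$. Hence $\bG$ and the limiting covariance of $\bz_T$ are nonsingular.

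For a centered function $h$ of a window of length $T_0$, let $S_T(h)$ be the sum of its shifts divided by $\sqrt T$. The maximal correlation between two Gaussian windows is their largest canonical correlation \cite{kolmogorov}, which decays exponentially with their distance. Therefore
\begin{equation}\label{mixing}
 E\left\{S_T^2(h)\right\}\leq C\,E\{h^2\}.
\end{equation}
Let $g-f=\sum_{j\geq1}h_j$ be the chaos expansion. For each $j$, the vector $(S_T(h_j),\bz_T)$ has a Gaussian limit \cite{arcones}. It is asymptotically independent of $\bb_T$, as is seen by dropping $\sqrt T$ terms at each end of the sums. The vector $\bb_T$ has a nondegenerate Gaussian limit. Let $\bm{\beta}_j$ be the limiting regression coefficient of $S_T(h_j)$ on $\bz_T$, which is zero unless $j=2$. Then $r_{j,T}=S_T(h_j)-\bm{\beta}_j\tp\bz_T$ lies in the $j$th chaos.

Either $r_{j,T}\to0$ in $L^2$, or $(r_{j,T},\bz_T,\bb_T)$ has a nondegenerate Gaussian limit whose first coordinate is independent of the others. In the second case the convergence holds in total variation, and the fourth moments of $r_{j,T}$ are bounded by hypercontractivity. Thus $E\{r_{j,T}\,\psi(\bz_T,\bb_T)\}\to0$ uniformly over measurable $|\psi|\leq1$. So $E\{r_{j,T}|\bz_T,\bb_T\}$ tends to zero in $L^1$, and then in $L^2$ by the bound on the fourth moments. Controlling the tail of the chaos expansion by (\ref{mixing}), we get
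\begin{equation}
 \sqrt T\left(\hat f_T-f\right)=\bm{\beta}_2\tp\bz_T+o(1)=\bm{\beta}\tp\bs_T+o(1)\qquad\text{in }L^2
\end{equation}
for some vector $\bm{\beta}$. Finally, $\hat f_T$ is integrable against every nondegenerate centered Gaussian density, so we may differentiate $E\{\hat f_T\}=f$ under the integral. This gives $E\{\sqrt T(\hat f_T-f)\bs_T\}=\partial f/\partial\thet$. Hence $\bm{\beta}=(n\mathcal{I})^{-1}\partial f/\partial\thet$, and (\ref{crb}) follows. \hfill$\blacksquare$

\end{document}
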